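# Tandem M/M/k Queues With Long Deterministic Setup Times: Platoons and the Loss of Economy of Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service that switches off idle servers pays in setup delay, but a large service pays little. Williams, Wang and Harchol-Balter showed that with a long Deterministic setup time $\beta$ and a large offered load $R$, the mean wait in the M/M/k is of order $\beta/\sqrt R$. We ask whether this economy of scale survives when such queues feed one another.

We study $n$ stations in series with a common service rate and setup time, in the limit $\beta\to\infty$ with all other parameters fixed. For identical stations with $2<R<k$, the mean wait per station, divided by $\beta$, then tends to $1$ as $n\to\infty$. In a long line, the economy of scale is lost entirely.

We also bound the depth at which this happens, for loads bounded away from $1$. If $n=o(\sqrt R)$, the wait per station is a vanishing fraction of $\beta$. If $n\ge208\sqrt R$, it is at least a constant fraction, provided that the server counts either strictly decrease along the line or are all at least $225n^2$. In these two cases we prove that the line turns its Poisson input into on/off platoons.

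## 1. Introduction

### 1.1 Why Put Setup Queues in Series?

A request to a cloud application often passes through a chain of services. Each service releases servers when it has no work for them, and must wait out a *setup time* to get them back. Only the first service sees the external traffic. The others see traffic already shaped by the setups upstream.

### 1.2 Prior Art and the Question It Leaves

**One station.** Williams, Wang and Harchol-Balter (2025), henceforth WWH, determined the mean wait in the M/M/k/Setup-Deterministic up to constant factors. For offered load $R\ge100$ and a sufficiently long setup time $\beta$, it is of order $\beta/\sqrt R$.

**Many stations.** Without setups, the output of an M/M/k is Poisson (Burke 1956), so a line can be analyzed one station at a time. Doing the same here predicts a total wait of order $n\beta/\sqrt R$ for $n$ stations. This raises our question:

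> What traffic comes out of the M/M/k/Setup-Deterministic, and do the stations behind it enjoy the same economy of scale?

### 1.3 Our Results

All stations share one service rate and one setup time. Every result takes $\beta\to\infty$ first, with the other parameters fixed. Let $\rho$ be the largest load of a station.

- **Short lines keep the economy of scale.** The total mean wait is at most $Cn\left(n+\log\frac1{1-\rho}\right)\beta/\sqrt R$ (Theorem 1).
- **Order $\sqrt R$ stations can destroy it.** Suppose the server counts strictly decrease along the line, or are all at least $225n^2$. Then traffic becomes on/off after $O(\sqrt R)$ stations. For $n\ge208\sqrt R$, the total mean wait is at least $\left(\frac{1-\rho}3n-1\right)\beta$ (Theorem 2).
- **Long lines cost a full setup per station.** For identical stations with $R>2$, at any stable load, the total mean wait is asymptotic to $n\beta$ as $n\to\infty$ (Theorem 3).

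In the last regime, station-by-station analysis underestimates the wait by a factor of order $\sqrt R$.

### 1.4 Challenges and Our Approach

The renewal cycle of WWH needs Poisson input, which only the first station has. Moreover, each station oscillates on the time scale $\beta$, so neighbors may synchronize. We cannot assume that a station sees its predecessor at typical times.

We show instead that service noise rules out *exact* coincidences between neighbors. This lets us trace each long period of reduced service to a parent period one station upstream. Two recursions along these ancestries give bounds that hold however the stations synchronize.

### 1.5 Outline

Sections 2–4 give the model, related work and results. Section 5 derives Theorems 1 and 2 from four main lemmas, which Section 6 proves. Section 7 proves Theorem 3, and Section 8 lists open problems.

## 2. Model: A Line of M/M/k/Setup-Deterministic Queues

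**The line.** Jobs arrive in a Poisson process of rate $R\ge1$ and visit stations $1,\dots,n$ in order. Station $j$ has $k_j>R$ servers and an unlimited FCFS queue. Service times are independent and Exponential with mean $1$, so $R$ is also the offered load. Put
$$k=\max_jk_j,\qquad k_*=\min_jk_j,\qquad \rho=R/k_*,\qquad h=k_*-R.$$

**The setup dynamics.** Each station follows the rule of WWH. Its $i$-th server starts a setup when the number of jobs rises to $i$, and becomes busy $\beta$ later. It is switched off, or its setup is canceled, when the number of jobs falls below $i$.

Let $N_j(t)$ be the number of jobs at station $j$. Let $Z_j(t)$, its *level*, be the number of busy servers. As WWH observe,
$$Z_j(t)=\min\Big\{k_j,\ \min_{t-\beta\le s\le t}N_j(s)\Big\}.\tag{1}$$

Paths are right-continuous with unit jumps. A *turn-off* is a downward jump of a level. A *cold start* is an arrival to an empty station. A *window* is a half-open interval of length $\beta$. Equation (1) gives four facts.

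- **(F1)** If $N_j(s)\le z$, then $Z_j\le z$ on $[s,s+\beta]$.
- **(F2)** For $t\ge s$, we have $Z_j(t)\ge\min\{Z_j(s),\min_{[s,t]}N_j\}$.
- **(F3)** After a turn-off at $s$, we have $Z_j(t)=\min_{[s,t]}N_j$ for $t\in[s,s+\beta]$. Hence a window contains at most one turn-off to each level, and at most $2k$ jumps of $Z_j$.
- **(F4)** The jumps of $Z_j$ from $0$ to $1$ occur exactly $\beta$ after its cold starts.

**Construction.** Each server has an independent rate-1 Poisson clock. A ring of clock $i$ at station $j$ causes a departure if $Z_j\ge i$ just before the ring. We set $Z_0\equiv R$, so that jobs reach every station $j$ at rate $Z_{j-1}$.

**The performance metric.** Let $W_j=N_1+\dots+N_j$, with $W_0=0$. Let $T_Q$ be a job's total waiting time in steady state, which exists by Lemma 1. Little's law gives $R\,\mathbb E[T_Q]=\mathbb E[W_n]-nR$. We study
$$\underline\omega_n=\liminf_{\beta\to\infty}\frac{\mathbb E[T_Q]}\beta,\qquad \overline\omega_n=\limsup_{\beta\to\infty}\frac{\mathbb E[T_Q]}\beta .$$
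We write $\overline{\Pr}(E)$ for $\limsup_{\beta\to\infty}\Pr(E)$.

## 3. Related Work

**One station with setup.** Welch (1964) treats a single server, and Gandhi et al. (2014) solve the M/M/k with Exponential setups. For Deterministic setups, Williams, Harchol-Balter and Wang (2022) prove a lower bound. WWH show that for $R,\beta\ge100$ the mean queue length is within constant factors of $\beta\sqrt R+1/(1-\rho)$. Le-Anh and Phung-Duc (2026) survey the area and add batch service.

We take from WWH the identity (1) and the idea of following the successive new lows of $N_j$ with gambler's-ruin estimates. Our proofs do not use their bounds.

**Queues in series.** Glynn and Whitt (1991) study long lines without setups. Mountford and Prabhakar (1995) show that a long stable line of $\cdot$/M/1 queues drives stationary ergodic traffic *toward* Poisson. Theorem 2 shows the opposite tendency. Duenyas, Gupta and Olsen (1998) study a different tandem model with setups, in which one server moves between the stations. We know of no earlier analysis of the model in Section 2.

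**Related phenomena.** The amplification we find resembles the bullwhip effect (Lee, Padmanabhan and Whang 1997). Section 7 uses the idea that traffic bunches behind a slow leader (Newell 1959). Daw, Bellur and Kulkarni (2020) study cascading cold starts in serverless workflows. Our cascades arise under steady traffic, because the line creates its own idle periods.

## 4. Results

**Theorem 1 (Upper Bound).** There is an absolute constant $C$ such that every line satisfies
$$\overline\omega_n\le\min\left\{n,\ \frac{Cn}{\sqrt R}\Big(n+\log\frac1{1-\rho}\Big)\right\}.$$

**Assumptions for the lower bound.** A line is *tapered* if $k_1>\dots>k_n$, and we then put $H_j=k_j$. It is *ample* if $k_*\ge225n^2$, and we then put $H_j=k_*/4$. If both hold, either choice may be used. Tapered lines can run at any load, and ample lines can have identical stations.

**Theorem 2 (Platoons and Lower Bound).** Suppose the line is tapered or ample.

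(a) In steady state, every station $j$ satisfies $\overline{\Pr}(0<Z_j<H_j)\le2^{26\sqrt R-j}$.

(b) If $n\ge208\sqrt R$, then $\underline\omega_n\ge\frac{1-\rho}3\,n-1$.

**Theorem 3 (Long Lines of Identical Stations).** If $k_j=k$ for all $j$ and $2<R<k$, then
$$\lim_{n\to\infty}\frac{\underline\omega_n}n=\lim_{n\to\infty}\frac{\overline\omega_n}n=1 .$$

**Discussion.** Take $k_j=\lceil2R\rceil+n-j$, so that every load is at most $1/2$. By Theorem 1, the average wait per station is $O(n\beta/\sqrt R)$. By Theorem 2, it is of order $\beta$ once $n\ge208\sqrt R$, and the deep stations then alternate between all servers off and all servers on. So the critical depth is of order $\sqrt R$. We have not optimized the constants.

## 5. Key Ideas and Techniques

### 5.1 Key Idea: Each Station Undercuts Its Predecessor

This subsection is intuition only. Suppose a station has a turn-off while receiving jobs at rate $a$. By (F3), its level now follows the running minimum of its job count, and passes below $i$ with probability $\min(1,i/a)$. It settles about $\sqrt{\pi a/2}$ below $a$. It stays there for a setup time, and then releases its backlog in a burst.

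The next station tends to run out of work between these bursts. It therefore settles below its predecessor's *reduced* rate. The square root of this steady trickle falls by a constant per station, and vanishes after order $\sqrt R$ stations. From then on, no jobs arrive ahead of a burst to trigger its setups.

### 5.2 Conventions

Unless stated otherwise, the line is in steady state and times lie in a *horizon* $[-T\beta,T\beta]$, where $T$ is an arbitrary constant. "W.h.p." means with probability tending to $1$ as $\beta\to\infty$. Constants in $O(\cdot)$ may depend on the fixed parameters.

By (F3) and (F4), the level jumps and cold starts in the horizon form a bounded number of stopping times. By Doob's inequality, w.h.p. all arrival and departure counts differ from their integrated rates by $o(\beta)$, uniformly over subintervals of the horizon.

### 5.3 Statement of Four Main Lemmas

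**Lemma 1 (Backlog Bound).** For $\beta\ge1$ the line has a steady state, in which $\mathbb E[Z_j]=R$ and
$$\mathbb E[W_n]\le n\beta\,\mathbb E[\Delta]+O(\sqrt\beta).$$
Here $\Delta\le R$ is the maximum of $(R-Z_j(t))^+$ over all $j$ and all $t\in[-2n\beta/(1-\rho),0]$.

Given $w>0$, call a turn-off at time $s$ to a level $y\ge1$ *lasting* if $N_j\ge y$ on $[s,s+w]$.

**Lemma 2 (Ancestry).** There is $w=w(\beta)\to\infty$, with $w\le\sqrt\beta$, such that w.h.p. the following hold at every station $j$.

(a) If $N_j(v)\le k$, then $Z_j\ge Z_{j-1}$ at some time in $[v-w,v]$.

(b) If station $j$ has a turn-off at $s$, then $Z_{j-1}$ is constant on $[s-w,s+w]$.

(c) A lasting turn-off at $s$ is to a level strictly below $Z_{j-1}(s)$.

(d) If $Z_j\equiv y$ on $[t-w,t+w]$ and $1\le y<k_j$, then station $j$ has a lasting turn-off to level $y$ in $[t-\beta-w,t]$.

Consider a turn-off of station $j\ge2$ at time $s$, with $a=Z_{j-1}(s)\in[1,k_{j-1})$. By (b)–(d), it has a **parent**: a lasting turn-off of station $j-1$ to level $a$, in $[s-\beta-w,s]$, at which $Z_{j-2}>a$.

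**Lemma 3 (Levels Do Not Fall Too Fast).** For every station $j$ and integer $r\ge0$:

(a) $\overline{\Pr}\big(N_j\le r^2\text{ at some time in }[0,\beta)\big)\le44^j\,2^{r-\sqrt R}$.

(b) $\overline{\Pr}\big(\text{in }[0,\beta)\text{, station }j\text{ has a turn-off to a level}\le r^2\text{ while }Z_{j-1}>R\big)\le44^j\,2^{r-\sqrt{k_*}}$.

At station $j$, a *trickle* is a lasting turn-off at which $Z_{j-1}\le R$. A *leak* is a turn-off to a level below $H_j$ at which $Z_{j-1}>R$. Every lasting turn-off to a level below $H_j$ is one or the other.

**Lemma 4 (Trickles Die Out).** Suppose the line is tapered or ample and $n\ge26\sqrt R$, so that $H_j>R$. Then
$$\overline{\Pr}\big(\text{station }j\text{ has a trickle or a leak in }[0,\beta)\big)\le\tfrac13\,2^{26\sqrt R-j}.$$

### 5.4 Proof of Theorem 1, Assuming the Main Lemmas

Lemma 1 gives $\overline\omega_n\le\frac nR\limsup\mathbb E[\Delta]\le n$.

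For the other bound, let $Y$ be the maximum of $(\sqrt R-\sqrt{Z_j(t)})^+$ over the range defining $\Delta$. Then $\Delta\le2\sqrt R\,Y$. Let $0<y\le\sqrt R$. By (1), if $Y\ge y$, then some $N_j$ is at most $\lceil\sqrt R-y\rceil^2$ in one of at most $5n/(1-\rho)$ windows. Lemma 3(a) gives
$$\overline{\Pr}(Y\ge y)\le\min\Big\{1,\ \frac{5n^2}{1-\rho}\,44^n\,2^{1-y}\Big\}.$$
Integrating over $y\in(0,\sqrt R]$ bounds $\limsup\mathbb E[Y]$ by an absolute constant times $n+\log\frac1{1-\rho}$. ∎

### 5.5 Proof of Theorem 2, Assuming the Main Lemmas

**Part (a).** We may assume $j>26\sqrt R$. By (F3) and stationarity, w.h.p. $Z_j$ has no jump in $[-w,w]$. If also $0<Z_j(0)<H_j$, Lemma 2(d) gives a trickle or a leak in $[-\beta-w,0]$. Apply Lemma 4 to two windows.

**Part (b): a good event.** Put $m=\lceil n/4\rceil$ and $L=n-m+1\ge3n/4$. Let $\mathcal G$ be the event that the conclusions of Lemma 2 and Section 5.2 hold, and that stations $m,\dots,n$ have no trickle or leak in $[-(L+2)\beta,L\beta)$. Since $26\sqrt R\le n/8$, Lemma 4 gives $\overline{\Pr}(\mathcal G^c)\le3n\,2^{-n/8}$.

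**Tracing a cold start upstream.** Work on $\mathcal G$, and let station $j>m$ have a cold start at $\sigma_j\in[-L\beta,L\beta)$. We claim that station $j-1$ has a cold start at a time $\sigma_{j-1}$ with
$$\sigma_j-w\le\sigma_{j-1}+\beta\le\sigma_j.\tag{2}$$

Otherwise, by (F4), $Z_{j-1}\ge1$ on $[\sigma_j-w,\sigma_j)$. This also holds at $\sigma_j$, by Claim 3(a) in the proof of Lemma 2, whose conclusion we include in $\mathcal G$. Lemma 2(a) then shows that station $j$ has a turn-off to level $0$ in $[\sigma_j-w,\sigma_j]$. If $Z_{j-1}>R$ there, this turn-off is a leak. If not, its parent is a trickle or a leak. Both are excluded, which proves (2).

No job leaves station $j$ during $[\sigma_j,\sigma_j+\beta]$. So (2) gives
$$W_j(\sigma_j+\beta)\ge W_{j-1}(\sigma_{j-1}+\beta)+R\beta-o(\beta).$$
Likewise $W_m(\sigma_m+\beta)\ge R\beta-o(\beta)$. Iterating from $j=n$, we find that
$$W_n(t)\ge LR\beta-o(\beta)\quad\text{whenever }Z_n\text{ jumps from }0\text{ to }1\text{ at }t\in[0,L\beta).\tag{3}$$

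**Averaging.** Let $g$ be the time at $0$ since $Z_n$ was last positive, and $g'$ the time until it is next positive, both truncated at $L\beta$. They vanish if $Z_n(0)>0$, and they have the same law by stationarity.

On $\mathcal G\cap\{Z_n(0)=0\}$, no job leaves the line during $(-g,g')$. Hence $W_n(0)\ge Rg-o(\beta)$. By (3), also $W_n(0)\ge R(L\beta-g')-o(\beta)$. Add these bounds and use $0\le L\beta+g-g'\le2L\beta$ to get
$$2\,\mathbb E[W_n]\ge LR\beta\,\big(\Pr(Z_n=0)-2\Pr(\mathcal G^c)\big)-o(\beta).$$

Since $\mathbb E[Z_n]=R$, part (a) gives $\liminf\Pr(Z_n=0)\ge1-R/H_n-2^{-n/8}$. Therefore
$$\underline\omega_n\ge\tfrac38\,n\,(1-R/H_n)-\tfrac72\,n^2\,2^{-n/8}.$$
The subtracted term is below $1$ for $n\ge208$. Finally, $R/H_n=\rho$ for a tapered line and $R/H_n<1/9$ for an ample one. ∎

## 6. Proofs of the Four Main Lemmas

### 6.1 Proof of Lemma 1, the Backlog Bound

**A pathwise bound.** This step applies both to the line started empty and, once it is known to exist, to the steady state.

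Fix $t=s_{n+1}$. For $j=n,\dots,1$, let $s_j=\sup\{s\le s_{j+1}:N_j(s)<k_j\}$. Then $W_j(s_j)\le W_{j-1}(s_j)+k$, and $Z_j=k_j$ on $[s_j+\beta,s_{j+1}]$. The process $X_j(u)=W_j(u)-\int_0^u(R-Z_j)$ has martingale increments, with unit jumps at rate at most $2k$.

Over all $j$ and all times in $[t-(n+i+1)\beta,t]$, let $\Delta_i$ be the largest value of $(R-Z_j)^+$ and $X_i^*$ the largest oscillation of $X_j$. Sum the increments of $W_j$ over $[s_j,s_{j+1}]$. With $i=\lfloor(t-s_1-n\beta)^+/\beta\rfloor$, this gives
$$W_n(t)\le nk+\big(n\beta\Delta_i-hi\beta/2\big)+\big(nX_i^*-hi\beta/2\big).$$

The first bracket is negative unless $i\le2nR/h$, and then $n+i+1\le2n/(1-\rho)$. So it is at most $n\beta\Delta$, with $\Delta$ shifted to time $t$.

The Burkholder–Davis–Gundy inequality gives $\mathbb E[(X_i^*)^6]=O((i+1)^3\beta^3)$. The mean of the second bracket is thus at most
$$n\,\mathbb E[X_0^*]+\sum_{i\ge1}\frac{\mathbb E[(nX_i^*)^6]}{(hi\beta/2)^5}=O(\sqrt\beta).$$

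**Existence of the steady state.** For the line started empty, we now have $\sup_t\mathbb E[W_n(t)]<\infty$. From any state with $W_n\le M$, the line is empty $n(\beta+1)$ time units later with probability bounded below. It suffices that no job arrives and that each station in turn, after waiting $\beta$, has $M$ rings of its first clock in one time unit.

Hence $\liminf_t\Pr(W_n(t)=0)>0$. The line regenerates whenever it empties, so its cycles have finite mean and a steady state exists. Flow balance gives $\mathbb E[Z_j]=R$. ∎

### 6.2 Proof of Lemma 2, the Ancestry Lemma

We first prove three claims, in which $w$ and $M$ are constants.

**Claim 1 (Escape).** Consider the event that some time $v$ has $N_j(v)\le M$ and $Z_j<Z_{j-1}$ throughout $[v-w,v]$. Its probability tends to $0$ as $w\to\infty$, uniformly in $\beta\ge w$.

*Proof.* Enlarge the horizon by one window. Let $u$ be the last jump of $Z_j$ or $Z_{j-1}$ up to time $v-w$, or the start of the horizon if there is none. On $[u,v]$ the drift of $N_j$ is at least some $\delta>0$ that depends only on $R$.

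The time $u$ is one of boundedly many stopping times. For each of them, Doob's inequality on dyadic intervals shows the following, with probability $1-O(1/w)$: the martingale part of $N_j(t)-N_j(u)$ exceeds $-\delta(t-u)/2$ for all $t\ge u+w$. Then $N_j(v)\ge\delta w/2$, which exceeds $M$ for large $w$. ∎

Let $G_j(M)$ be the set of times at which $Z_j\ge1$ and $N_j\le M$.

**Claim 2 (Short Queues Are Brief).** Within a window, $G_j(M)$ is covered by intervals $[\tau_i,\tau_i+1]$, where the $\tau_i\in G_j(M)$ are stopping times. Their expected number is at most a constant $\Lambda(M)$ independent of $\beta$.

*Proof.* Let $\tau_1$ be the first time of the window in $G_j(M)$, and $\tau_{i+1}$ the first such time from $\tau_i+1$ on. With conditional probability bounded below, $(\tau_i,\tau_i+1]$ contains no arrival to station $j$ and at least $M$ rings of its first clock. By (F2) the station then empties. By (F1) its level stays $0$ for the rest of the window. So the number of intervals has a geometric tail. ∎

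**Claim 3 (No Coincidences).** For all constants $w$ and $M$, w.h.p.:

(a) If station $j$ has a cold start at $\sigma$, then $Z_{j-1}>0$ on $[\sigma,\sigma+w]$.

(b) $N_j>M$ whenever $Z_j$ jumps from $0$ to $1$.

(c) $Z_{j-1}$ is constant on $[t-w,t+w]$ for every $t\in G_j(M)$.

*Proof.* At any station, (a) implies (b). Indeed, if (b) fails at $\sigma+\beta$, then $N_j(\sigma+w)\le M$ and $Z_j=0<Z_{j-1}$ on $[\sigma,\sigma+w]$. Claim 1 applies, with $w$ arbitrarily large.

For $j=1$, parts (a) and (c) are trivial. Let $j\ge2$, and assume the claim for $j-1$.

**Choosing scales.** Let $u$ be the $i$-th jump of $Z_{j-1}$ in the horizon, for a fixed $i$. Condition on the state at a fixed time before the horizon, and on the whole subsequent trajectory of stations $1,\dots,j-1$. This fixes $u$ and the arrivals to station $j$, while the clocks of station $j$ remain Poisson.

Fix $\varepsilon>0$ and put $w_0=w$. For $m=0,\dots,2k$, choose constants in turn:

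- $M_m$, so that station $j$ has more than $M_m-M$ rings in $[u-w_m,u+w]$ with probability at most $\varepsilon$;
- $w_{m+1}=w_m+\ell_m$, where $\ell_m\ge\Lambda(M_m)/\varepsilon$ and every Poisson law of mean at least $\ell_m$ has all atoms at most $\varepsilon/(M_m+1)$.

Put $J_m=[u-w_{m+1},u-w_m]$.

**Finding a quiet interval.** Suppose $N_j(t)\le M$ for some $t\in[u-w,u+w]$. Outside an event of probability $O(\varepsilon)$, every $m$ satisfies
$$N_j(u-w_m)+\#\{\text{arrivals to station }j\text{ in }(u-w_m,t]\}\le M_m.\tag{4}$$

For large $\beta$, (F3) shows that $Z_j$ is constant on one of the $2k+1$ intervals $J_m$. Suppose its value there is $z\ge1$. The departures in $J_m$ are then the rings of clocks $1,\dots,z$. Given the past at the start of $J_m$, the number of these rings is Poisson with mean at least $\ell_m$. The bound $0\le N_j(u-w_m)\le M_m$ confines it to $M_m+1$ values, which has probability at most $\varepsilon$.

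So, outside an event of probability $O(\varepsilon)$, (4) holds and $Z_j\equiv0$ on some $J_m$.

**Proof of (a).** Take $t=u$, and suppose $u$ is a jump of $Z_{j-1}$ to $0$. Station $j$ has no departures in $J_m$. By (4), it therefore receives at most $M_m$ jobs in $(u-w_{m+1},u]$. Station $j-1$ is empty at $u$, so $N_{j-1}\le M_m$ on $[u-w_{m+1},u]$.

There are two possibilities. The first is $J_m\subset G_{j-1}(M_m)$, which has probability $O(\varepsilon)$ by Claim 2 and Markov's inequality. The second is that $Z_{j-1}$ jumps from $0$ to $1$ in $[u-w_{m+1},u]$, which w.h.p. contradicts (b) for $j-1$.

Since $\varepsilon$ is arbitrary, for each $M$ we have w.h.p. $N_j(u)>M$ at every jump $u$ of $Z_{j-1}$ to $0$. If (a) fails, there is such a jump in $[\sigma,\sigma+w]$. But $N_j(u)$ is then at most one plus the number of rings of station $j-1$ in $(\sigma,\sigma+w]$, which is tight. This proves (a), and hence (b).

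**Proof of (c).** Take $t\in G_j(M)\cap[u-w,u+w]$. Since $Z_j\equiv0$ on $J_m$, it jumps from $0$ to $1$ in $(u-w_m,t]$. At that jump $N_j\le M_m$ by (4), which w.h.p. contradicts (b). Let $\varepsilon\to0$. ∎

**Parts (a) and (b) of Lemma 2.** By a diagonal argument, choose $w\to\infty$ with $w\le\sqrt\beta$, so slowly that Claim 3(a) and 3(c) hold w.h.p. with $M=k$ and radius $2w$. Part (a) is now Claim 1. Part (b) holds because the times just before a turn-off lie in $G_j(k)$.

**Part (c).** We prove a stronger statement: w.h.p.,
$$v\in G_j(k)\ \text{ and }\ N_j\ge Z_j(v)\text{ on }[v,v+w]\quad\Longrightarrow\quad Z_j(v)<Z_{j-1}(v).\tag{5}$$

Suppose instead that $Z_j(v)\ge a=Z_{j-1}(v)$. On $[v,v+w]$ we have $Z_{j-1}=a$ by Claim 3(c), and $Z_j\ge\max(\lceil a\rceil,1)$ by (F2). By Claim 2, $v\in[\tau_i,\tau_i+1]$ for one of a tight number of stopping times.

From $\tau_i+1$ until $v+w$, the process $N_j$ lies below a random walk with up-rate $a$, down-rate $\max(\lceil a\rceil,1)$ and a tight initial value. This walk has nonpositive drift, so w.h.p. it becomes negative within time $w-1$. That is a contradiction.

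**Part (d).** By (1), there is $v\in[t-\beta,t]$ with $N_j(v)=y$ and $N_j\ge y$ on $[v-w,v+w]$.

Suppose $Z_j(v)=0$. The last cold start $\sigma$ before $v$ then satisfies $\sigma\le v-w$ and $N_j(\sigma+w)\le y$. By Claim 3(a), $Z_j=0<Z_{j-1}$ on $[\sigma,\sigma+w]$. This contradicts part (a).

So $v\in G_j(k)$, and $Z_{j-1}$ has a constant value $a$ on $[v-w,v+w]$. By (5), $Z_j(v)<a$. By part (a), $Z_j\ge a$ somewhere in $[v-w,v]$, so this interval contains a turn-off. By (F3), the last such turn-off is to level $y$, and it is lasting. ∎

### 6.3 Proof of Lemma 3: Levels Do Not Fall Too Fast

Let $p_j(r)$ be the quantity to be bounded. Put $\kappa=R$ in part (a) and $\kappa=k_*$ in part (b), and let $p_0=0$. We show that for $r+3<\sqrt\kappa$,
$$p_j(r)\le3\,p_{j-1}(r+3)+\tfrac29\,p_j(r+1).\tag{6}$$
Let $v\in[0,\beta)$ be a time witnessing the event for $p_j(r)$.

**First case: $Z_{j-1}\le(r+3)^2$ somewhere in $[v-w,v]$.** This cannot happen for $j=1$. For $j\ge2$, the event for $p_{j-1}(r+3)$ occurs in one of the three windows of $[-2\beta,\beta)$. In part (a) this follows from (1). In part (b), take the parent of the turn-off at $v$.

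**Second case: $Z_{j-1}>(r+3)^2$ on $[v-w,v]$.** By Lemma 2(a), station $j$ has a turn-off to level $(r+1)^2$ at some $s\in[v-w,v]$. This turn-off witnesses the event for $p_j(r+1)$; in part (b) we use Lemma 2(b) here. Each of the two windows of $[-\beta,\beta)$ has at most one such turn-off, and it is a stopping time.

Let $\theta=(r+1)^2/(r+3)^2$. By (F1), $\theta^{N_j}$ is a supermartingale on $[s,s+\beta]$ for as long as $Z_{j-1}>(r+3)^2$. So the conditional probability that $N_j$ reaches $r^2$ in that period is at most $\theta^{2r+1}\le1/9$. This proves (6).

**Solving the recursion.** Let $S_j=\sup_{r\ge0}2^{\sqrt\kappa-r}p_j(r)$, which is finite. Terms with $r+3\ge\sqrt\kappa$ are at most $8$. Hence (6) gives $S_j\le\max\{8,\ 24S_{j-1}+\frac49S_j\}$, and so $S_j\le44^j$. ∎

### 6.4 Proof of Lemma 4: Trickles Die Out

**Leaks.** We first show that a leak in a given window has $\overline{\Pr}\le2^{-n}$. For an ample line, Lemma 3(b) with $r=\lceil\sqrt{k_*}/2\rceil$ gives the bound $44^n\,2^{1-7.5n}\le2^{-n}$.

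For a tapered line, w.h.p. no station $j$ has any turn-off while $Z_{j-1}>R$. This is trivial for $j=1$. For $j\ge2$, Lemma 2(a,b) gives $Z_{j-1}\le k_j<k_{j-1}$ at such a turn-off. It therefore has a parent, at which $Z_{j-2}>R$, and induction applies.

**A recursion for trickles.** For real $x\ge1$, let $q_j(x)$ be $\overline{\Pr}$ of the event that station $j$ has a trickle to a level at least $x^2$ in $[0,\beta)$. By Lemma 2(c), $q_j(x)=0$ for $x>\sqrt R$.

Let $j\ge2$. A turn-off at which $x^2\le Z_{j-1}\le R$ has a parent, which is a trickle or a leak. Hence
$$\overline{\Pr}\big(\text{station }j\text{ has a turn-off in }[0,\beta)\text{ with }x^2\le Z_{j-1}\le R\big)\le3q_{j-1}(x)+3\cdot2^{-n}.\tag{7}$$

Trickles at which $Z_{j-1}\ge(x+\frac17)^2$ are covered by (7), applied at $x+\frac17$. For the others, let $\tau$ be the first turn-off in $[0,\beta)$ at which $a=Z_{j-1}(\tau)$ satisfies $x^2\le a<(x+\frac17)^2$ and $a\le R$.

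Suppose a trickle to a level at least $x^2$ occurs in $[\tau,\beta)$. By (F3), $N_j\ge x^2$ on $[\tau,\tau+w]$. By Lemma 2(b) and (F3), $N_j$ agrees on this interval with a process that jumps up at rate $a$ and down at a rate equal to its running minimum. We construct that process from clocks $1,\dots,a$ of station $j-1$ and the clocks of station $j$.

By gambler's ruin, its running minimum, having reached $i\ge1$, stays there forever with probability $(1-i/a)^+$. Given the past at $\tau$, the process therefore stays at or above $x^2$ for time $w$ with probability at most
$$\sum_{x^2\le i<a}\Big(1-\frac ia\Big)+o(1)\le\frac{(a-x^2)^2}a+o(1)\le\frac4{49}+o(1).$$
The first inequality uses that $a$ is an integer. The error is uniform, because $a$ and $N_j(\tau)$ take finitely many values. The probability that $\tau$ exists is bounded by (7). Altogether,
$$q_j(x)\le3\,q_{j-1}(x+\tfrac17)+\tfrac14\,q_{j-1}(x)+4\cdot2^{-n}.$$

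**Solving the recursion.** Let $U_j=\sup_{x\ge1}12^{7x}q_j(x)$ and $B=12^{7\sqrt R}\le2^{26\sqrt R}$. Then $U_1\le B$ and $U_j\le\frac12U_{j-1}+4B\,2^{-n}$, so $U_j\le10B\,2^{-j}$. Thus
$$q_j(1)+2^{-n}\le12^{-7}U_j+2^{-j}\le\tfrac13\,2^{26\sqrt R-j}.\qquad∎$$

## 7. Proof of Theorem 3: Long Lines of Identical Stations

Now $k_j=k$ for all $j$, and $2<R<k$. We show that station 2 occasionally has an idle spell of length proportional to $\beta$. Such a spell travels down the line at one station per setup time, and no job can pass it.

We will use the following observation. For each constant $K$, w.h.p.,
$$W_j(t)\le K\beta\ \Longrightarrow\ N_j<k\text{ at some time in }\Big[t,\ t+\big(1+\tfrac{K+R+1}h\big)\beta\Big].\tag{8}$$
Otherwise $Z_j=k$ from $t+\beta$ on, and $W_j$ would become negative.

### 7.1 Statement of Two Claims

**Claim 4 (Clearing Time).** Fix $j\ge2$ and $\varepsilon>0$. W.h.p. the following holds for every $t$. Put
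$$s=\sup\{u\le t:N_j(u)<k\},\qquad z=Z_j(s),\qquad t^*=t+(1-z/k+\varepsilon)\beta .$$
If no job reaches station $j$ in $(t,t^*]$, then it is empty at $t^*$.

**Claim 5 (Idle Spells Occur).** Let $\pi(T)$ be the $\liminf$, as $\beta\to\infty$, of the probability that station 2 is empty throughout some subinterval of $[0,T\beta]$ of length $\beta/(2k)$. Then $\pi(T)\to1$ as $T\to\infty$.

### 7.2 Proof of Theorem 3, Assuming Claims 4 and 5

Suppose station 2 is empty on $[t,t']\subset[0,T\beta]$, where $t'-t=\beta/(2k)$. Take $\varepsilon=1/(2kn)$. By (F1), Claim 4 and induction, each station $j\ge2$ is empty on the nonempty interval
$$\big[t+(j-2)(1+\varepsilon)\beta,\ \ t'+(j-2)\beta\big].$$

Thus station $j$ releases no job between $t'+(j-2)\beta$ and $t'+(j-1)\beta$. A job entering the line after $t'$ therefore cannot leave before $t'+(n-1)\beta$. So $W_n((n-1)\beta)\ge R(n-1-T)\beta-o(\beta)$, and for $n>T+1$,
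$$\underline\omega_n\ge(n-1-T)\,\pi(T).$$
The function $\pi$ does not depend on $n$. Divide by $n$, let $n\to\infty$, and then let $T\to\infty$. The matching bound $\overline\omega_n\le n$ is in Theorem 1. ∎

### 7.3 Proof of Claim 4

By Lemma 1, $W_j/\beta$ is tight. By (8), all the times $s$ therefore lie in an enlarged horizon, except with arbitrarily small probability.

Put $t'=t^*-\varepsilon\beta/2$, and suppose $N_j\ge k$ on $[s,t']$. The level is then at least $z$ throughout, and equals $k$ after $s+\beta$. So the departures in $(s,t']$ number at least $k(t'-s)-(k-z)\beta-o(\beta)$. The arrivals number at most $k(t-s)+o(\beta)$. This gives $N_j(t')\le-k\varepsilon\beta/2+o(\beta)$, which is impossible. As there are no arrivals after $t$, it follows that $N_j<k$ on $[t',t^*]$.

Suppose the station is nonempty at $t^*$. It is then nonempty on $[s,t^*]$, and $Z_j\ge1$ on $[t',t^*]$. If $z\ge1$, this follows from (F2). If $z=0$, it follows from (1), since $t'\ge t+\beta$. Hence $[t',t^*]\subset G_j(k)$, which w.h.p. contradicts Claim 2. ∎

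### 7.4 Proof of Claim 5

**Definition of a trial.** Fix $K$. A trial starting at a fixed time $t_0$ is *eligible* if $W_2(t_0)\le K\beta$. Up to an error $o(\beta)$, the backlog $W_2$ grows at rate at most $R$. So (8) gives integers $K_1<K_2$ such that, w.h.p., an eligible trial has

- $N_2<k$ at some time in $[t_0+4\beta,\ t_0+K_1\beta]$, and
- $N_1<k$ at some time in $[t_0+K_1\beta,\ t_0+K_2\beta]$.

Let $\tau$ be the first time from $t_0+K_1\beta$ on with $N_1<k$, capped at $t_0+K_2\beta$. Call a transition *forbidden* if it is a turn-off of station 1 to level $0$ or $1$, or a turn-off of station 2 to level $0$ while $Z_1\ge2$. The trial *succeeds* if both of the following hold.

1. No forbidden transition occurs in $(t_0,\tau]$.
2. In $(\tau,\tau+1]$ there is no external arrival and no ring at station 2, and the first clock of station 1 rings at least $k$ times.

**Success has probability bounded below.** Given the past at $\tau$, condition 2 has a fixed positive probability.

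For condition 1, consider the modified line that discards every ring that would cause a forbidden transition. Let $\lambda_t$ be its rate of discarded rings, and $\tilde{\mathbb E}$ its expectation. Then
$$\lambda_t\le2\cdot\mathbf 1\{N_1\le2\}+\mathbf 1\{N_2\le1,\ Z_1\ge2\}.$$
From any state, the original line avoids forbidden transitions over a given period with probability $\tilde{\mathbb E}\exp(-\int\lambda_t\,dt)\ge\exp(-\tilde{\mathbb E}\int\lambda_t\,dt)$. It suffices to bound this integral over one window.

Once $N_1\le2$, station 1 serves at rate at most $2<R$ for the rest of the window. By comparison with a random walk of positive drift, the expected time with $N_1\le2$ is bounded. So is the mean of $D$, the number of rings discarded at station 1.

Once $N_2\le1$ and $Z_1\ge2$, we have $Z_2\le1$ and $Z_1\ge2$ for the rest of the window. At time $u$ later, $N_2\ge X(u)-D$, where $X$ is a random walk with up-rate $2$ and down-rate $1$. The variable $\xi=\sup_u(u/2-X(u))$ has finite mean, and the time with $N_2\le1$ is at most $2(1+\xi+D)$.

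Thus, given any past, a trial succeeds with probability at least some $c=c(K)>0$ independent of $\beta$.

**An eligible success gives an idle spell.** Suppose $N_1(v)\le1$ for some $v\in[t_0+w,\tau]$. By Lemma 2(a), a forbidden transition occurred in $(v-w,v]$. Hence $Z_1\ge2$ on $[t_0+2\beta,\tau]$. The same argument gives $N_2\ge1$ on $[t_0+3\beta,\tau]$, and so $Z_2\ge1$ on $[t_0+4\beta,\tau+1]$.

By condition 2, station 1 is empty at $t=\tau+1$, so no job reaches station 2 in $(t,t+\beta]$. Apply Claim 4 with $\varepsilon=1/(2k)$. Eligibility gives $s\ge t_0+4\beta$, and hence $z\ge1$. Station 2 is therefore empty on $[t+(1-\frac1{2k})\beta,\ t+\beta]$.

**Repeating the trial.** Run $I$ trials, starting at time $0$ and spaced $(K_2+2)\beta$ apart. By Lemma 1, $\mathbb E[W_2]\le3R\beta$ for large $\beta$. So more than half of the trials are ineligible with probability at most $6R/K$. Eligibility is known at the start of each trial, and therefore
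$$1-\pi\big(I(K_2+2)\big)\le6R/K+(1-c)^{I/2}.$$
Let $I\to\infty$, and then $K\to\infty$. ∎

## 8. Conclusion and Future Work

**Summary.** In the long-setup limit, the $\beta/\sqrt R$ law does not carry over to long lines. A long line of identical stations with $R>2$ costs a full setup time per station. For tapered or ample lines at load bounded away from $1$, the wait per station becomes of order $\beta$ at a depth of order $\sqrt R$.

**Identical stations at moderate load.** Theorem 3 covers this case but gives no rate, and we have not proved that its critical depth is of order $\sqrt R$. The obstacle is that a station can run out of work while an identical predecessor serves at full speed.

**Short lines.** We do not know whether the quadratic growth allowed by Theorem 1 is attained for $1\ll n\ll\sqrt R$.

**Finite setup times.** Our limits take $\beta\to\infty$ first. A quantitative form of Claim 3 would be the main step toward saying how large $\beta$ must be.
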